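\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\at}{\mathrm{at}}
\newcommand{\bi}{\mathrm{bi}}
\newcommand{\bo}{\mathrm{bo}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\mg}{\mathrm{mg}}
\newcommand{\re}{\mathrm{re}}
\newcommand{\im}{\mathrm{im}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{A Short Proof of Boundary Defense for Power System State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cyber attack on one area of a power grid should not spoil the state estimate elsewhere. The boundary defense theorem of Jin, Lavaei, Sojoudi and Baldick guarantees this when every line leaving the area has vulnerability index below one, the boundary buses are separated, and the rest of the grid is observable. We prove the theorem by adding one inequality per boundary line and comparing the estimate with a single competitor. Without dense noise, this gives exact recovery outside the attacked area for the linear programming estimator and, under the original nonbinding condition, for the second-order cone estimator. We use two conventions of the original proof: degree weights on voltage measurements, and complementary slackness for the cone multipliers. The supplementary theorems that extend the result to dense noise are false as printed. We give a counterexample, and derive from our inequality a corrected guarantee with thresholded detection and different constants.
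\end{abstract}

Grid operators infer bus voltages from measurements that an adversary may have altered. If a whole area is compromised, its state is lost, and the question becomes whether the error stays there. Jin, Lavaei, Sojoudi and Baldick answered this question with a vulnerability index, computed for each directed line from nearby measurements.\cite{jin} Their main result, the boundary defense theorem, says that lines of index less than one stop the error, however large the attack behind them.

The only proof we know is theirs. It assembles a global dual certificate by induction over the boundary lines, with a case analysis of how their neighborhoods overlap (Lemmas 2S and 5S). It reduces the estimator to an auxiliary program on the boundary (Lemmas 1S and 3S), and then proves optimality and uniqueness by duality. This is done for linear programming (LP) and again for second-order cone programming (SOCP). Here we replace these steps by one lemma, which covers both estimators and uses neither induction nor optimality conditions. All comparisons and corrections refer to the arXiv text \cite{jin}; we have not checked them against the journal version.\cite{journal}

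\section*{Error correction meets network structure}

In $\ell_1$ error correction,\cite{ct} recovery follows from the triangle inequality once every change of state moves the clean measurements more than the corrupted ones. This null space argument is standard. It has been applied to sensor networks\cite{kg} and to bad data detection in power systems,\cite{xwt} and a recent variant recovers only a projection of the unknown vector.\cite{roy} We use the same argument. We also borrow the idea of freezing the attacked variables, which appears in the first proof of Lemma 1S of \cite{jin}.

Our observation is that the local certificates never need to be glued. The inner product of a local certificate with the estimation error is a null space inequality for one line. Such inequalities can be added, and their overlap is settled by counting.

\section*{From line vulnerability to boundary defense}

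Call a line \emph{bridging} if exactly one of its ends is attacked. The other ends form the inner boundary. The \emph{inner boundary measurements} are the flows on bridging lines and the injections at inner boundary buses. The remaining measurements outside the attacked region are \emph{clean}. The following is Theorem 1 of \cite{jin} with its conditions written out; the formal version is Theorem~\ref{thm:exact}.

\begin{theorem}[Boundary defense mechanism]\label{thm:main}
Consider the model of Sections~\ref{sec:prelim} and~\ref{sec:pipeline}, in which voltage measurements are weighted by degree. Suppose that there is no dense noise, that the bad data lie in the attacked region, and that the clean measurements determine the unattacked variables. Suppose that the inner boundary buses are pairwise nonadjacent and lie on one bridging line each. For SOCP, assume the nonbinding condition and evaluate the index as in Remark~\ref{rem:index}. If the outward vulnerability index of every bridging line is less than $1$, then
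\textbf{(i)} Step 1 reports no clean measurement as bad; and
\textbf{(ii)} once the attacked region is removed, Step 2 returns the true voltages, up to a reference phase in each remaining component.
\end{theorem}

Part (i) is the meaning given to ``no false positives'' in Section C.1 of \cite{jin}. To see why the theorem holds, take an estimate and replace its unattacked variables by their true values. Let $d$ be the error that this removes, and let $\alpha<1$ be the largest index. The loss on the clean measurements falls by $\|A_\cl d\|_1$. The loss on the inner boundary rises by at most $\|A_\bi d\|_1$, and no other term changes. The sum of the line inequalities gives
\[
\|A_\bi d\|_1\le\alpha\|A_\cl d\|_1 .
\]
Hence the replacement lowers the total loss unless $d=0$.

\section*{Relating the guarantee to noise and modeling conventions}

Sections C.1 and C.2 of \cite{jin} also state versions for dense noise, in which a quadratic term is added to the loss. The resulting estimator is a quadratic program (QP) or its conic counterpart. We do not prove these versions as printed, because each of their three conclusions can fail (Section~\ref{ex:noise}). The original argument shows that \emph{some} strictly feasible certificate exists, whereas the estimator selects a particular one through its residual. This distinction is familiar in sparse recovery.\cite{fuchs,degraux}

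Theorem~\ref{thm:noise} gives a replacement for each conclusion, with the original regularization parameter and the conventions of Theorem~\ref{thm:main}. With high probability, no clean measurement exceeds an explicit detection threshold, large boundary errors do exceed it, and the error outside the attacked region is bounded independently of the attack. Thresholding is also how detection is carried out in the experiments of \cite{jin}.

Two conventions matter even without noise. First, the proof of Lemma 2S weights a voltage measurement by the degree of its bus, although the printed normalization gives the square root of the degree. We follow the proof, since the theorem fails with the square root (Section~\ref{ex:weight}). Second, the printed SOCP index can be read as allowing or forbidding a cone multiplier on the bridging line. The certificate in Lemma 3S sets it to zero. We allow it whenever complementary slackness holds. If it is allowed without that restriction, the theorem fails (Section~\ref{ex:cone}).

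\section*{Conclusion}

Boundary defense is a null space inequality that can be checked line by line. Under the conditions of Theorem~\ref{thm:main}, it gives exact recovery outside the attacked region for both estimators. With dense noise it still contains the attack, but detection requires a threshold.

\section*{Method summary}

The proof of Theorem~\ref{thm:main} consists of Lemma~\ref{lem:key} and the few lines after Theorem~\ref{thm:exact}. It uses no result of \cite{jin}. For dense noise, we combine the same lemma with the usual ``basic inequality'' calculation for the Lasso.\cite{brt}

\appendix
\section*{Supplementary Material}

Sections~\ref{sec:prelim} and~\ref{sec:pipeline} recall the model and estimators of \cite{jin}. Section~\ref{sec:boundary} proves the main theorem and states the result for dense noise. Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:proofs} proves the result for dense noise.

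\section{Preliminaries}\label{sec:prelim}

\subsection{Power system modeling}

The grid is a graph of buses and lines, and $\deg(k)\ge1$ is the number of lines at bus $k$. The true voltages are $v_k=|v_k|e^{\mathrm{i}\theta_k}$. As the arctangent in Step 2 requires, $v_k\neq0$ and $|\theta_i-\theta_j|<\pi/2$ along each line. A vector $x\in\R^{n_x}$ has one coordinate $x^\mg_k$ per bus and two coordinates $x^\re_\ell,x^\im_\ell$ per line $\ell=(i,j)$. The true vector $x_\natural$ is given by $x_k^\mg=|v_k|^2$ and $x_\ell^\re+\mathrm{i}x_\ell^\im=v_iv_j^*$.

For $\ell=(i,j)$, put
\[
c_\ell^\top x=\tfrac{1}{\sqrt2}(x_i^\mg+x_j^\mg),\qquad
D_\ell x=\big(\tfrac{1}{\sqrt2}x_i^\mg,\tfrac{1}{\sqrt2}x_j^\mg,x_\ell^\re,x_\ell^\im\big),\qquad
T_\ell=c_\ell c_\ell^\top-D_\ell^\top D_\ell .
\]
The cone constraints define $\K=\{x: c_\ell^\top x\ge\|D_\ell x\|_2\text{ for all }\ell\}$. Since $x^\top T_\ell x=x_i^\mg x_j^\mg-(x_\ell^\re)^2-(x_\ell^\im)^2$, we have $x_\natural\in\K$ and $x_\natural^\top T_\ell x_\natural=0$. By the Cauchy--Schwarz inequality,
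\begin{equation}\label{eq:cs}
x^\top T_\ell z\ge0\qquad\text{for all }x,z\in\K .
\end{equation}

\subsection{Measurement model}

There are three types of measurement. A \emph{voltage measurement} is $x_k^\mg$. The \emph{flows} at end $i$ of a line $\ell=(i,j)$, with admittance $g_\ell+\mathrm{i}\beta_\ell\ne0$ and shunt susceptance $\beta_\ell^{\mathrm{sh}}$, are
\[
p_{ij}=g_\ell x_i^\mg-g_\ell x_\ell^\re-\beta_\ell x_\ell^\im,\qquad
q_{ij}=-(\beta_\ell+\tfrac12\beta_\ell^{\mathrm{sh}})x_i^\mg+\beta_\ell x_\ell^\re-g_\ell x_\ell^\im .
\]
For end $j$, replace $x_i^\mg$ by $x_j^\mg$ and $x_\ell^\im$ by $-x_\ell^\im$. An \emph{injection} is the sum of the real, or of the reactive, flows at a bus. Thus every flow and every injection involves a line variable.

Let $\bar A$ list the $n_m$ available measurements as rows of unit Euclidean norm. The sensing matrix $A$, with rows $a_m^\top$, is obtained by multiplying the voltage row of each bus $k$ by $\deg(k)$. The data are
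\[
y=Ax_\natural+w+b_\natural ,
\]
where $w$ is dense noise and $b_\natural$ is bad data.

\section{Two-step pipeline of state estimation}\label{sec:pipeline}

\subsection{Step 1: Estimation of $x_\natural$}

Let $\Cc$ be $\R^{n_x}$ or $\K$, and let $\psi\ge0$. Step 1 finds a minimizer $\hat x\in\Cc$ of
\[
F(x)=\sum_m f_\psi(y_m-a_m^\top x),\qquad
f_0(r)=|r|,\qquad
f_\psi(r)=\min_{b\in\R}\Big\{\frac{(r-b)^2}{2\psi}+|b|\Big\}\quad(\psi>0).
\]
It reports the bad data $\hat b_m=\operatorname{sign}(r_m)\max(|r_m|-\psi,0)$, where $r_m=y_m-a_m^\top\hat x$. For $\psi>0$ this is the minimizing $b$, and $f_\psi'(r)$ is $r/\psi$ clipped to $[-1,1]$. Every $f_\psi$ is even, convex and $1$-Lipschitz.

These are the four estimators of \cite{jin}. The case $\psi=0$ minimizes $\|b\|_1$ subject to $Ax+b=y$. The case $\psi=n_m\lambda$ minimizes $\frac1{2n_m}\|y-Ax-b\|_2^2+\lambda\|b\|_1$.

\subsection{Step 2: Recovery of $v$}

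Set $|\hat v_k|=(\hat x_k^\mg)^{1/2}$ and $\hat\theta_{ij}=\arctan(\hat x_\ell^\im/\hat x_\ell^\re)$. Choose the phases $\vartheta$ to minimize $\sum_{(i,j)}(\vartheta_i-\vartheta_j-\hat\theta_{ij})^2$, with or without an $\ell_1$ penalty on the same residuals.

\section{Boundary defense mechanism}\label{sec:boundary}

\begin{definition}[Attacked, boundary and clean sets]
Fix a set of attacked buses. Let $\X_\at$ be the variables of these buses and of all lines incident to them, and write $x^\circ$ for the remaining coordinates of $x$. Partition the measurements as follows:
\begin{itemize}
\item $\M_\at$: measurements at attacked buses and on lines between two attacked buses;
\item $\M_\bi$: flows on bridging lines and injections at inner boundary buses;
\item $\M_\cl$: all others.
\end{itemize}
The same subscripts select rows of matrices and entries of vectors. The rows of $A_\at$ involve only $\X_\at$. The rows of $A_\cl$ do not involve $\X_\at$, so $A_\cl x=Gx^\circ$ for a matrix $G$.
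\end{definition}

Throughout this section we assume the following.
\begin{itemize}
\item (Separation) Each inner boundary bus lies on exactly one bridging line, and no line joins two inner boundary buses.
\item (Confinement) $\supp(b_\natural)\subseteq\M_\at\cup\M_\bi$.
\item (Observability) $G$ has full column rank.
\end{itemize}

\begin{remark}[These conditions follow from the original ones]
Separation is a standing assumption in \cite{jin}, where bad data are further restricted to $\M_\at$. There, $x^\circ$ is split into boundary and safe variables. The rows in $\M_\bi$ and in a set $\M_\bo\subseteq\M_\cl$ involve no safe variable. Full column rank is assumed for
$Q=\left[\begin{smallmatrix}A_{\bo,\bd}&0\\A_{\bi,\bd}&I\end{smallmatrix}\right]$
and for the submatrix $A^\circ$ with rows $\M_\cl\cup\M_\bi$ and the columns of $x^\circ$. If $Gd=0$, then $Q$ annihilates $(d_\bd,-A_{\bi,\bd}d_\bd)$, so $d_\bd=0$. Hence $A^\circ d=0$ and $d=0$.
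\end{remark}

\subsection{Vulnerability index and boundary defense without dense noise}

\begin{definition}[Line vulnerability index]
Let $i\to j$ be a bridging line with $i$ attacked. Let $\X^j$ be the variables of bus $j$, of its neighbors other than $i$, and of the lines from $j$ to those neighbors. The \emph{defending} measurements $\M^j_+$ involve only $\X^j$. The \emph{defective} measurements $\M^j_-$ involve both $\X^j$ and a variable of the line $\{i,j\}$. For $z\in\Cc$, let
\[
\alpha_{i\to j}(z)=\max_{\xi\in\{-1,1\}^{\M^j_-}}\ \min_{h,\omega}\ \|h\|_\infty ,
\]
where the minimum ($+\infty$ if infeasible) is subject to
\begin{equation}\label{eq:cert}
\bar A_{\M^j_+}^\top h+\bar A_{\M^j_-}^\top\xi+\sum_{\ell\ni j}\omega_\ell T_\ell z=0
\quad\text{on the coordinates }\X^j .
\end{equation}
If $\Cc=\R^{n_x}$, we require $\omega=0$; this gives the LP/QP index $\alpha^{\mathrm{LP}}_{i\to j}$, which does not depend on $z$. If $\Cc=\K$, we require $\omega_\ell\ge0$ and $\omega_\ell z^\top T_\ell z=0$.

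For $0<\gamma\le1$, call $z$ \emph{$\gamma$-defended} if $z\in\Cc$ and $\alpha_{i\to j}(z)\le1-\gamma$ for all bridging lines. Put $\M_\df=\bigcup_j\M_+^j\subseteq\M_\cl$.
\end{definition}

Given $\hat x$, its \emph{splice} $x_\star$ is the vector that agrees with $\hat x$ on $\X_\at$ and with $x_\natural$ elsewhere. The hypothesis of our theorems is that $x_\star$ is $\gamma$-defended.

\begin{remark}[Meaning of the hypothesis]\label{rem:index}
For LP/QP it says only that $\alpha^{\mathrm{LP}}_{i\to j}\le1-\gamma$ on all bridging lines. For SOCP, $x_\star\in\K$ is exactly the nonbinding condition of \cite{jin}, and the index is evaluated at $x_\star$. One may use instead the true-state index $\alpha^\natural_{i\to j}$, defined as $\alpha_{i\to j}(x_\natural)$ with the bridging multiplier fixed at zero. Indeed, $T_\ell x_\star=T_\ell x_\natural$ and $x_\star^\top T_\ell x_\star=0$ for all other lines at $j$, so
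\[
\alpha_{i\to j}(x_\star)\le\alpha^\natural_{i\to j}\le\alpha^{\mathrm{LP}}_{i\to j}.
\]
The SOCP index printed in \cite{jin} equals $\alpha^\natural_{i\to j}$ when its constraint is read in $\R^{n_x}$, because the coordinate $x_i^\mg$ then forces the bridging multiplier to vanish.
\end{remark}

\begin{lemma}[Line inequalities add up]\label{lem:key}
Let $z$ be $\gamma$-defended, let $x\in\Cc$ agree with $z$ on $\X_\at$, and put $d=x-z$. Then
\begin{equation}\label{eq:nsp}
\|A_\bi d\|_1\le(1-\gamma)\|A_\df d\|_1 .
\end{equation}
If moreover $x$ minimizes $F$ over $\Cc$, then the part $F_\cl$ of $F$ that comes from $\M_\cl$ satisfies
\begin{equation}\label{eq:basic}
F_\cl(x)-F_\cl(z)\le(1-\gamma)\|A_\df d\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Fix a bridging line $i\to j$. Let $\xi$ be a vector of signs of $\bar A_{\M^j_-}d$, and take $h,\omega$ satisfying \eqref{eq:cert} with $\|h\|_\infty\le1-\gamma$. Every term in \eqref{eq:cert} is supported on $\X^j\cup\X_\at$. Their sum vanishes on $\X^j$ and $d$ vanishes on $\X_\at$, so the sum is orthogonal to $d$. Also $\omega_\ell d^\top T_\ell z=\omega_\ell x^\top T_\ell z\ge0$, by \eqref{eq:cs} or because $\omega=0$. Therefore
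\[
\|\bar A_{\M^j_-}d\|_1\le-h^\top\bar A_{\M^j_+}d\le(1-\gamma)\|\bar A_{\M^j_+}d\|_1 .
\]
Add these inequalities over the bridging lines. Each row of $\M_\bi$ either is defective or involves only $\X_\at$, so the left sides total at least $\|A_\bi d\|_1$. By separation, a line variable lies in at most one $\X^j$, and $x_k^\mg$ lies in at most $\deg(k)$ of them. So a flow or injection occurs on the right at most once, and the voltage row of bus $k$ at most $\deg(k)$ times. These are the weights of the rows in $A$, which proves \eqref{eq:nsp}.

Passing from $x$ to $z$ leaves the terms of $F$ from $\M_\at$ unchanged. Since $f_\psi$ is $1$-Lipschitz, it raises those from $\M_\bi$ by at most $\|A_\bi d\|_1$ in total. Thus $F(x)\le F(z)$ and \eqref{eq:nsp} give \eqref{eq:basic}.
\end{proof}

\begin{theorem}[Exact boundary defense for LP and SOCP]\label{thm:exact}
Assume separation, confinement and observability, and let $w=0$ and $\psi=0$. Let $\hat x$ be any solution of Step 1 whose splice is $\gamma$-defended for some $\gamma\in(0,1]$. Then $\hat x^\circ=x_\natural^\circ$ and $\supp(\hat b)\subseteq\M_\at\cup\M_\bi$. On the graph without the attacked buses, Step 2 returns the true voltages up to one phase per connected component.
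\end{theorem}

\begin{proof}
Put $d=\hat x-x_\star$. Then $F_\cl(x_\star)=0$ and $F_\cl(\hat x)=\|Gd^\circ\|_1$. Since $\M_\df\subseteq\M_\cl$, inequality \eqref{eq:basic} gives
\[
\|Gd^\circ\|_1\le(1-\gamma)\|Gd^\circ\|_1 .
\]
Hence $\hat b_\cl=-Gd^\circ=0$, and $d^\circ=0$ by observability. Step 2 therefore receives exact magnitudes and phase differences. The true phases give it objective value zero, so every minimizer has the true difference along each remaining line.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Boundary defense with dense noise}

Let $P$ be the orthogonal projection onto the range of $G$, and let $n_\df=\max(1,|\M_\df|)$.

\begin{theorem}[Thresholded boundary defense for QP and SOCP]\label{thm:noise}
Assume separation, confinement and observability. Let the entries of $w$ be independent, with $\mathbb{E}e^{tw_m}\le e^{\sigma^2t^2/2}$ for all real $t$. Fix $\gamma\in(0,1]$ and
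\[
\psi=n_m\lambda>\frac2\gamma\sqrt{2\sigma^2\log n_m}.
\]
Put $\tau=4R^2\psi/\gamma$, where $R=\sqrt{n_\df}$ for QP and $R=\sqrt{n_\df}+\|Pw_\cl\|_2/\psi$ for SOCP. With probability at least $1-4/n_m$, every solution of Step 1 whose splice is $\gamma$-defended has the following properties:
\begin{enumerate}
\item (No false positives at threshold $\tau$) $\|\hat b_\cl\|_1\le\tau/2$.
\item (Large boundary errors are detected) For $m\in\M_\bi$, put $\tilde b_m=b_{\natural m}+a_m^\top(x_\natural-x_\star)$. Then $|\hat b_m-\tilde b_m|\le2\tau$. In particular, $|\tilde b_m|>3\tau$ implies $|\hat b_m|>\tau$.
\item (Bounded error) $\|\hat x^\circ-x_\natural^\circ\|_2\le(\|Pw_\cl\|_2+\tau)\big/\sqrt{\lambda_{\min}(G^\top G)}$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proofs}. For such $w$, a projection $P$ of rank $n$, and $t>0$, the inequality $\|Pw_\cl\|_2^2\le\sigma^2(n+2\sqrt{nt}+2t)$ holds with probability at least $1-e^{-t}$.\cite{hkz} Here $n$ is the number of unattacked variables, so our SOCP threshold can grow with the grid. The QP threshold $4n_\df\psi/\gamma$ depends only on $\psi$ and the boundary. Section~\ref{ex:noise} shows that its factor $\psi/\gamma$ is needed.

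\section{Counterexample details}\label{sec:examples}

These examples explain the form of our statements and are not used in their proofs. In all of them $v_k=1$ and $w=0$, and we write $\delta_k=x_k^\mg-1$.

A \emph{link of strength} $\kappa\in(0,1)$ is a lossless line $\{i,k\}$ on which one real flow and both reactive flows are measured. Its shunt is chosen so that, up to sign, the normalized rows are
\[
x^\im,\qquad \kappa x_i^\mg-\bar\kappa x^\re,\qquad \kappa x_k^\mg-\bar\kappa x^\re,
\qquad\text{where }\bar\kappa=\sqrt{1-\kappa^2}.
\]
Since $f_\psi$ is even and convex, the least loss of these rows for given $\delta_i,\delta_k$ is $2f_\psi(\kappa(\delta_i-\delta_k)/2)$. It is attained at
\begin{equation}\label{eq:link}
x^\im=0,\qquad x^\re=1+\frac{\kappa}{2\bar\kappa}(\delta_i+\delta_k).
\end{equation}
If bus $k$ has a voltage meter, then the coefficients $-t$, $t$, $-\kappa t$ on the two reactive rows and the meter combine to the linear form $-\kappa t\,x_i^\mg$. We call this the \emph{link certificate}.

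The \emph{star} has center $0$ and leaves $1,2,3$, joined to it by links of strengths $\kappa_1,\kappa_2,\kappa_3$. Only the leaves have voltage meters. Bus $1$ is attacked, and its meter is offset by $s$. The link certificates show that $\alpha^{\mathrm{LP}}_{1\to0}\le\kappa_1/(\kappa_2+\kappa_3)$. The clean rows determine, in turn, the magnitudes at buses $2$ and $3$, the variables of their links, and $x_0^\mg$. There is no safe region, so the rank conditions of \cite{jin} hold as well.

\subsection{The printed guarantees for dense noise}\label{ex:noise}

Take the star with $(\kappa_1,\kappa_2,\kappa_3)=(\frac14+\eta,\frac14,2\eta)$ and $0<\eta\le\frac1{20}$. The index condition holds with $\gamma=\eta/(\frac14+2\eta)$. Any $\psi>0$ is allowed, since $w=0$ is subgaussian for every $\sigma>0$. After \eqref{eq:link}, the QP minimizes
\[
\sum_{k=1}^3 2f_\psi\big(\kappa_k(\delta_0-\delta_k)/2\big)+f_\psi(\delta_1-s)+f_\psi(\delta_2)+f_\psi(\delta_3).
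\]
Set
\[
\delta_0=\Big(\eta+\frac1{2\eta}\Big)\psi,\quad
\delta_1=\delta_0+\frac{2\psi}{\kappa_1},\quad
\delta_2=\frac\psi4,\quad
\delta_3=\eta\psi,\quad
s=\delta_1+\kappa_1\psi .
\]
The three link residuals are $-\psi$, $(\delta_0-\delta_2)/8>\psi$ and $\psi/2$. There $f_\psi'$ takes the values $(h_1,h_2,h_3)=(-1,1,\frac12)$, and at meter $k$ it takes the value $\kappa_kh_k$. As $\sum_k\kappa_kh_k=0$, the gradient vanishes and the point is a minimizer.

Take $\psi$ so small that $\delta_1\le1$, and put $\mu_k=\max(\delta_0,\delta_k)$. Since $\kappa_k/\bar\kappa_k<\frac13$, we have $(x^\re_{0k})^2\le(1+\mu_k/3)^2\le1+\mu_k$. Thus both the minimizer and its splice lie in $\K$, and the example also applies to SOCP. The three printed conclusions now fail.
\begin{enumerate}
\item On the clean reactive flows of line $\{0,2\}$, we have $|\hat b_m|=(\delta_0-\delta_2)/8-\psi>0$. This is asymptotic to $\psi/(4\gamma)$ as $\eta\to0$.
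\item On the reactive flow $q_{01}$, we have $\hat b_m=0$, although $|\tilde b_m|=\kappa_1(\delta_0+\delta_1)/2\ge\psi/(8\eta)$. The printed theorems promise detection above a level $C_1\psi$.
\item The error at bus $0$ is at least $\psi/(2\eta)$. The printed bound is $C_2t+C_3\psi$, asserted with positive probability for every $t>0$.
\end{enumerate}
Here $C_1,C_2,C_3$ are continuous functions of the matrices $G$ and $Q$ wherever these have full column rank. They still have full column rank at $\eta=0$, so the constants stay bounded as $\eta\to0$.

The choice of minimizer is immaterial. Each term of $F$ is affine along a segment of minimizers, so all minimizers share the values of $f_\psi'$. These values determine every variable except $x^\re_{02}$, and changing that variable cannot reduce the larger of the two entries in item 1.

The failures are deterministic, and $n_m$ can be made arbitrarily large, so an exceptional probability $O(1/n_m)$ does not cover them. To increase $n_m$, attach a path of attacked buses to bus $1$. At each new bus, measure the voltage and both flows on the line toward bus $1$. The true values fit these rows exactly and satisfy the new cone constraints. The meter at bus $1$ now has weight $2$, and the choice $s=2\delta_1+\kappa_1\psi/2$ preserves the solution.

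\subsection{Square-root weights}\label{ex:weight}

Join a bus with a voltage meter to $n$ unmetered buses by links of strength $\frac23$. Join each of these to its own attacked leaf by a link of strength $\frac12$. Give each leaf a voltage meter, offset by $s>0$. The separation and rank conditions hold, and the link certificates bound every index by $\frac34$.

Let $\psi=0$, and give the central meter weight $\sqrt n$. Every $x$ with $x^\circ=x^\circ_\natural$ has loss at least $ns/2$. Taking all $\delta_k=s$ gives loss $\sqrt n\,s$. So for $n\ge5$, no LP solution is correct outside the attacked region.

\subsection{An unrestricted multiplier on the bridging line}\label{ex:cone}

Take the star with strengths $(1/\sqrt2,1/\sqrt2,3/5)$, and delete the measurement $q_{20}$. The rank conditions still hold, since link $\{0,3\}$ determines $x_0^\mg$ and then $q_{02}$ determines $x_{02}^\re$. Evaluate \eqref{eq:cert} at $x_\natural$ with all multipliers allowed. On $\X^0$, the defective row is $x_0^\mg/\sqrt2$, and the vectors $T_{01}x_\natural$ and $T_{02}x_\natural$ are the forms $x_0^\mg/2$ and $(x_0^\mg+x_2^\mg)/2-x^\re_{02}$.

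For $\xi=-1$, take $h=0$ and $\omega_{01}=\sqrt2$. For $\xi=1$, take the link certificate on $\{0,3\}$, coefficient $-t$ on $q_{02}$, coefficient $-t/\sqrt8$ on the meter at bus $2$, and $\omega_{02}=t/\sqrt2$. These terms sum to $-t(3/5+1/\sqrt8)x_0^\mg$, which cancels the defective row for some $t<\frac34$. So this version of the index is less than $1$.

Now let $\psi=0$ and $s=-\frac12$. Then
\[
F(x)\ge|\delta_1+\tfrac12|+\tfrac1{\sqrt2}|\delta_1-\delta_0|+\tfrac35|\delta_0-\delta_3|+|\delta_3|\ge\tfrac3{10},
\]
and equality forces $\delta_0=-\frac12$. Equality holds at
\[
x_0^\mg=x_1^\mg=x^\re_{01}=x^\re_{02}=\tfrac12,\qquad x_2^\mg=x_3^\mg=1,\qquad x^\re_{03}=\tfrac58,\qquad x^\im=0 .
\]
This point and its splice lie in $\K$. Hence the nonbinding condition holds, and yet the SOCP estimate is wrong at the unattacked bus $0$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:noise}}

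\begin{proof}
Put $w'=(I-P)w_\cl$. Each entry of $w$ and of $w'$ is a linear form in $w$ whose coefficient vector has norm at most $1$. The Chernoff and union bounds show that
\[
\max(\|w\|_\infty,\|w'\|_\infty)\le\tfrac34\gamma\psi
\]
except with probability at most $4n_m\exp(-9\gamma^2\psi^2/(32\sigma^2))\le4/n_m$. We work on this event.

For SOCP, let $z=x_\star$ and $r_0=Pw_\cl$. For QP, obtain $z$ by adding $(G^\top G)^{-1}G^\top w_\cl$ to $x_\star^\circ$, and let $r_0=0$. In both cases $z$ is $\gamma$-defended, it agrees with $\hat x$ on $\X_\at$, and
\[
r:=y_\cl-A_\cl z=w'+r_0,\qquad R=\sqrt{n_\df}+\|r_0\|_2/\psi .
\]

\textbf{Part 1):} Put $u=A_\cl(\hat x-z)$ and $e=u+\hat b_\cl$. By the definition of $f_\psi$,
\[
F_\cl(\hat x)=\frac{\|r-e\|_2^2}{2\psi}+\|\hat b_\cl\|_1,\qquad F_\cl(z)\le\frac{\|r\|_2^2}{2\psi}.
\]
Since $w'$ is orthogonal to $u$, we have $r^\top e\le\frac34\gamma\psi\|\hat b_\cl\|_1+\|r_0\|_2\|e\|_2$. Also $\|u_\df\|_1\le\sqrt{n_\df}\|e\|_2+\|\hat b_\cl\|_1$. Substituting in \eqref{eq:basic} gives
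\[
\frac{\|e\|_2^2}{2\psi}+\frac\gamma4\|\hat b_\cl\|_1\le R\|e\|_2 .
\]
Hence $\|e\|_2\le2R\psi$ and $\|\hat b_\cl\|_1\le2R^2\psi/\gamma=\tau/2$. It follows that
\begin{equation}\label{eq:u}
\max(\|u\|_2,\|u_\df\|_1)\le\sqrt{n_\df}\|e\|_2+\|\hat b_\cl\|_1\le\tau .
\end{equation}

\textbf{Part 2):} For $m\in\M_\bi$,
\[
y_m-a_m^\top\hat x=\tilde b_m+w_m-a_m^\top(\hat x-z)-a_m^\top(z-x_\star).
\]
The left side is within $\psi$ of $\hat b_m$, and $|w_m|\le\psi$. By \eqref{eq:nsp} and \eqref{eq:u}, $|a_m^\top(\hat x-z)|\le\tau$. The last term vanishes for SOCP. For QP, \eqref{eq:nsp} bounds its absolute value by $\|(w_\cl-w')_\df\|_1\le2n_\df\psi$. Thus $|\hat b_m-\tilde b_m|\le\tau+4n_\df\psi\le2\tau$.

\textbf{Part 3):} The vector $G(\hat x^\circ-x_\natural^\circ)$ equals $u$ for SOCP and $u+Pw_\cl$ for QP. The bound follows from \eqref{eq:u}.
\end{proof}

\end{document}
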